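# A binary search algorithm with arc contraction for the generalized maximum balanced flow problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *generalized maximum balanced flow problem* (GMBF) asks for a maximum flow in a network with gains when the flow on each arc is limited by an affine function of the flow value. It extends the balanced flow problem of Minoux. For $n$ vertices, $m$ arcs and input integers bounded by $B$, Nakayama and Su solve it with $O(m\log B)$ generalized maximum flow computations. We give a deterministic exact algorithm that needs
$$O(\min\{\,n\log(mB),\ m\log m\,\})$$
such computations. Each returns primal and dual optima for a network with $O(n)$ vertices, $O(m)$ arcs and rational data of polynomial length. With the flow algorithm of Olver and Végh, the method is strongly polynomial and uses $O(m^3(m+n\log n)\log^2 m)$ arithmetic operations.

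## 1. Problem (GMBF)

The input is a digraph $G=(V,A)$ with $n$ vertices, $m\ge2$ arcs, a source $s$ and a sink $t\ne s$. Loops and parallel arcs are allowed, and we may assume $n=O(m)$. The arcs leaving and entering $v$ form the sets $\delta^+v$ and $\delta^-v$. Each arc $a$ has an integer capacity $u(a)\ge0$, a rational gain $\gamma(a)>0$, a rational balancing rate $\alpha(a)$ and an integer $\beta(a)$. Let $B\ge2$ bound the absolute values of all these integers, numerators and denominators.

**(GMBF)**: Maximize $\mathrm{val}(f)=\sum_{a\in\delta^-t}\gamma(a)f(a)$ subject to
$$\sum_{a\in\delta^-v}\gamma(a)f(a)=\sum_{a\in\delta^+v}f(a)\qquad(v\ne s,t),\tag{1.1}$$
$$0\le f(a)\le u(a)\qquad(a\in A),\tag{1.2}$$
$$f(a)\le\alpha(a)\mathrm{val}(f)+\beta(a)\qquad(a\in A).\tag{1.3}$$

Without (1.3) this is the generalized maximum flow problem (GMF). Moving the tail of every arc of $\delta^+t$ to $s$ changes neither problem, so we assume $\delta^+t=\emptyset$. The dual of (GMF) minimizes $\sum_a u(a)\theta(a)$ over vectors $\pi$ with $\pi_s=0$ and $\pi_t=1$, where
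$$\theta(a)=\max\{0,\gamma(a)\pi_j-\pi_i\}\qquad(a=(i,j)).$$
Replacing $\pi$ by its positive part increases no $\theta(a)$, so we take $\pi\ge0$.

A *call* is the computation of primal and dual optima of a (GMF) instance with $O(n)$ vertices, $O(m)$ arcs and rational data of length polynomial in our input. Let $M(n,m)\ge m$ bound the number of arithmetic operations of a call.

**Earlier work.** The bound $O(m\log B\cdot M(n,m))$ is the main theorem of Nakayama and Su [5]. Their journal paper [6] adds a second algorithm which, as we recall it, is a parametric search in the style of Megiddo [3] with cost $O(M(n,m)^2)$. For parametric flows with unit gains, Radzik [9] proved strongly polynomial bounds for Newton's method.

Problem (GMF) is solvable in strongly polynomial time [12, 7], as are linear programs with two nonzeros per column [1]. In (GMBF), however, the flow value contributes a dense column. The recent strongly polynomial algorithms for general linear programming, due to OpenAI and accelerated by Li, Tang and Fang [2], apply to (GMBF) and give $O(m^{50})$ operations. Our improvements concern the number of calls and the strongly polynomial operation count. We make no claim against weakly polynomial interior point methods on short data.

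**The parametric problem.** Let $J$ be the set of $z$ with $0\le z\le\sum_{a\in\delta^-t}\gamma(a)u(a)$ and $\alpha(a)z+\beta(a)\ge0$ for all $a$. It is empty or an interval $[L,U]$. As in [5], for $z\in J$ let $F(z)$ be the optimal value of (GMF) with capacities
$$u_z(a)=\min\{u(a),\alpha(a)z+\beta(a)\}.$$
Let $f_z$ and $\theta_z$ be primal and dual optima, and let $C(z)$ be the sum of $\alpha(a)\theta_z(a)$ over the arcs with $\alpha(a)z+\beta(a)<u(a)$. Put $Z=\{z\in J:F(z)\ge z\}$.

**Proposition 1**
The set $Z$ consists of the values of the feasible solutions of (GMBF), and so it is compact. Let $z\in J\setminus Z$. If $C(z)>1$ then $Z\subseteq(z,\infty)$, and otherwise $Z\subseteq(-\infty,z)$.

*Proof.* A feasible solution of value $z$ shows that $z\in Z$. Conversely, for $z\in Z$ the flow $(z/F(z))f_z$ is feasible with value $z$; we read it as the zero flow if $F(z)=0$. Weak duality with $\theta_z$ gives
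$$F(z')-z'\le F(z)-z+(C(z)-1)(z'-z)\qquad(z'\in J),$$
which proves the last assertion. □

We maintain a nonempty open interval $I=(l,h)\subseteq J$ such that
$$Z=\emptyset\quad\text{or}\quad l\le\max Z<h.\tag{1.4}$$
To *test* $z\in I$, make one call, set $l\leftarrow z$ if $F(z)\ge z$ or $C(z)>1$, and set $h\leftarrow z$ otherwise. This preserves (1.4). For a finite set $T$, the procedure LOCATE$(T)$ tests a median of $T\cap I$ until $T\cap I=\emptyset$. It makes $O(\log(|T|+1))$ calls.

**Systems.** The test points will be chosen with the help of an uncapacitated network. A *system* $H$ is a loopless digraph $(W,E)$ with gains $g(e)>0$ and demands $b_v(z)$ affine in $z$, subject to three conditions:

- The nodes are at most $n$ *hubs* and at most $m$ *leaves*, and $|E|\le2m$.
- A leaf has no entering arc, exactly two leaving arcs, and nonpositive demand on $I$.
- No directed cycle has gain greater than 1.

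The gain of a path or cycle is the product of its arc gains. Let $\Gamma(v,w)$ be the highest gain of a path from $v$ to $w$, with $\Gamma(v,v)=1$ and with $\Gamma(v,w)=0$ if there is no path. Put
$$\nabla x(v)=\sum_{e\in\delta^-v}g(e)x(e)-\sum_{e\in\delta^+v}x(e).$$
A vector $d\in\mathbf R^W$ is *feasible* if $\nabla x\ge d$ for some $x\ge0$. The system is *valid* if, for every $z\in I$, the vector $b(z)$ is feasible exactly when $z\in Z$.

A *price* is a vector $\pi\ge0$ with $g(e)\pi_j\le\pi_i$ for all $e=(i,j)\in E$. Arcs with equality are *tight*. For $x\ge0$ we have $\pi\cdot\nabla x\le0$, with equality if $x$ is supported on tight arcs. Hence $\pi\cdot d>0$ proves that $d$ is infeasible.

Suppose that every $u_z(a)$ is affine on $I$. The *initial system* comes from the usual elimination of capacities. It has hubs $V$ and leaves $A$. The leaf $a=(i,j)$ has an arc $a^0$ to $i$ of gain 1 and an arc $a^1$ to $j$ of gain $\gamma(a)$. The demands are
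$$b_a=-u_z(a),\qquad b_s=0,\qquad b_t=z,\qquad b_v=\sum_{a\in\delta^+v}u_z(a)\quad(v\in V\setminus\{s,t\}).$$

**Proposition 2**
The initial system is valid.

*Proof.* For $z\in Z$ take $x(a^1)=f_z(a)$ and $x(a^0)=u_z(a)-f_z(a)$.

Conversely, let $x\ge0$ satisfy $\nabla x\ge b(z)$. Then $f(a)=x(a^1)$ obeys the capacities $u_z$, has value at least $z$, and leaves a nonnegative surplus at each $v\ne s,t$. Among the vectors between $0$ and $f$ with the same value and nonnegative surpluses, take one of least coordinate sum. It satisfies (1.1), because a positive surplus would allow us to lower the flow on an entering arc. Thus $F(z)\ge z$. □

**Proposition 3**
In a system, each of the following tasks takes $O(1)$ calls and $O(m)$ further operations.

(a) Given $\lambda\ge0$, compute $\max_w\Gamma(v,w)\lambda_w$ for all $v$, or $\max_v\lambda_v\Gamma(v,w)$ for all $w$.

(b) Given $d$, nonpositive on the leaves, decide whether $d$ is feasible. If it is not, find a price $\pi\ne0$ and a vector $x\ge0$ supported on tight arcs such that, with $D=\{w:d_w>0\}$,
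$$\pi_v=\max_{w\in D}\Gamma(v,w)\pi_w\qquad(v\in W),\tag{1.5}$$
$$\pi_v>0\ \Longrightarrow\ \nabla x(v)\le d_v,\ \text{ with equality if }v\notin D.\tag{1.6}$$

*Proof.* Both auxiliary networks contain the hubs, the arcs between hubs with unbounded capacity, a new source $s'$ and a new sink $t'$. Unspecified gains are 1.

(a) For each hub $v$ add an arc $(s',v)$ of capacity 1. If $\lambda_v>0$, also add an unbounded arc $(v,t')$ of gain $\lambda_v$. The dual minimizes $\sum_v\pi_v$ over prices $\pi\ge\lambda$ on the hubs. Its unique optimum is $\pi_v=\max_w\Gamma(v,w)\lambda_w$. The second quantity is obtained by reversing the arcs between hubs and keeping their gains. Since no arc enters a leaf, the leaves are handled in $O(m)$ operations before or after the call.

(b) Consider the linear program
$$\max\Big\{\sum_{w\in D}y_w:\ x\ge0,\ \ \nabla x(v)\ge d_v\ (v\notin D),\ \ \nabla x(w)\ge y_w,\ 0\le y_w\le d_w\ (w\in D)\Big\}.$$
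Its dual minimizes, over all prices,
$$\sum_{v\notin D}|d_v|\pi_v+\sum_{w\in D}d_w\max\{0,1-\pi_w\}.\tag{1.7}$$
To solve both, add the following arcs to the auxiliary network:

- an arc $(s',v)$ of capacity $|d_v|$ for each hub with $d_v<0$;
- an arc $(w,t')$ of capacity $d_w$ for each $w\in D$;
- for each leaf $a$ with arcs to $i,j$ of gains $g_0,g_1$, an arc $(s',i)$ and an arc $(i,j)$ of gain $g_1/g_0$, both of capacity $g_0|d_a|$.

A flow $\varphi$ on the last arc corresponds to sending $\varphi/g_0$ from $a$ to $j$ and the rest of $|d_a|$ to $i$. This translates solutions in both directions without changing their values; surpluses are removed as in Proposition 2. With $\pi_a=\max\{g_0\pi_i,g_1\pi_j\}$, the dual objective of the network is (1.7). So one call gives optimal $(x,y)$ and $\pi$.

The vector $d$ is feasible exactly when $y_w=d_w$ throughout $D$. Otherwise use (a) to replace each $\pi_v$ by $\max_{w\in D}\Gamma(v,w)\pi_w$. The new vector is a price, is nowhere larger, and is unchanged on $D$. It is therefore optimal for (1.7) and satisfies (1.5). Complementary slackness gives the tightness and (1.6), and it gives $\pi_w\ge1$ wherever $y_w<d_w$.

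It remains to remove the unbounded capacities. Cancelling a cycle of $H$ never lowers $\nabla x$, so each problem has an optimal solution that is acyclic in $H$. Let $\Lambda$ be the total supply, at most $n$ in (a) and $\sum_v|d_v|$ in (b), multiplied by $\prod_{e\in E}\max\{1,g(e)\}$. The acyclic solution carries at most $\Lambda$ on every unbounded arc. Giving these arcs capacity $\Lambda+1$ preserves the optimal value and forces $\theta=0$ on them. □

**Contraction.** Let $\pi$ be a price and $R$ a set of tight arcs whose ends have positive prices. In each weak component of $(W,R)$ with more than one node, choose a root $o$ and put $\kappa_v=\pi_v/\pi_o$. Put $\kappa_v=1$ at all other nodes. The network $H/R$ is formed in three steps:

1. Multiply each demand $b_v$ by $\kappa_v$ and the gain of each arc $(i,j)$ by $\kappa_j/\kappa_i$.
2. Merge each component with more than one node into a hub, adding its demands.
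3. Delete the loops.

Every merged component contains a hub, so the number of hubs does not increase.

The next proposition is a feasibility version of the abundant arc lemma of Olver and Végh [7, Lemma 3.3], and its proof adapts theirs. The method goes back to Tardos [11], Orlin [8] and Végh [12].

**Proposition 4**
Let $\pi$ be a price, let $x\ge0$ be supported on tight arcs, let $\Delta\ge0$, and put $R=\{e=(i,j):\pi_ix(e)>\Delta\}$. Then $H/R$ is a system. If a vector $d$ satisfies
$$\sum_v\pi_v\max\{0,\nabla x(v)-d_v\}\le\Delta,\tag{1.8}$$
then $d$ is feasible in $H$ exactly when its image is feasible in $H/R$.

*Proof.* Giving each merged node the price of its root yields a price of $H/R$. A cycle through a node of positive price has positive prices throughout, and hence has gain at most 1. Every other cycle is a cycle of $H$. Thus $H/R$ is a system.

The multiplication by $\kappa$ is a change of units. After it, arcs inside a component have gain at most 1, and arcs of $R$ have gain 1. Adding the constraints of each component shows that feasibility passes from $H$ to $H/R$.

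Conversely, a solution in $H/R$ extends to a vector $y$ with $\nabla y\ge d$ and $y\ge0$ outside $R$, by using values of either sign on a spanning forest of $R$. Choose such a $y$ with $\|y-x\|_1$ minimum. Represent $y-x$ by a nonnegative flow $\varphi$:

- if $y(e)>x(e)$, put $y(e)-x(e)$ on $e$;
- if $y(e)<x(e)$, put $g(e)(x(e)-y(e))$ on the reverse arc $\bar e$, whose gain is $1/g(e)$.

Then $\nabla\varphi=\nabla y-\nabla x$. In the second case $x(e)>0$, so $e$ is tight. Hence $\pi$ is a price on the support of $\varphi$.

Suppose that $y(e)<0$ for some $e=(i,j)\in R$. If $\bar e$ lay on a cycle in the support of $\varphi$, that cycle would have gain at most 1. Cancelling a little flow around it would move $y$ coordinatewise toward $x$ without lowering $\nabla y$, contrary to the choice of $y$.

So the set $X$ of nodes that reach $j$ in the support of $\varphi$ does not contain $i$. No arc of the support enters $X$, and therefore
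$$\Delta<\pi_i(x(e)-y(e))=\pi_j\varphi(\bar e)\le-\sum_{v\in X}\pi_v\nabla\varphi(v)\le\sum_{v\in X}\pi_v(\nabla x(v)-d_v).$$
This contradicts (1.8). Hence $y\ge0$. □

## 2. Binary Search Algorithm with Contraction

Put $\nu=n+m$, and let $\varepsilon$ be the largest power of $1/2$ with $\varepsilon\le(3\nu)^{-5}$.

We want to contract arcs for all $z\in I$ at once. It would suffice to know every demand to relative error $\varepsilon$. Bisection alone cannot achieve this in a number of steps bounded in $m$, because the optimum may be extremely close to a root of a demand, or equal to it. We therefore allow two types of demands, nearly constant ones and ones nearly proportional to the distance from a root, and we separate their scales.

A *profile* consists of a positive function $\tau$ on $I$, *types* $k_v\in\{0,1\}$ and constants $c_v$ with two properties. First,
$$|b_v(z)-c_v\tau^{k_v}|\le\varepsilon|c_v|\tau^{k_v}\qquad(v\in W,\ z\in I).\tag{2.1}$$
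Second, for each $w$ with $c_w>0$ put
$$\rho_w(z)=\frac{\max\{\Gamma(v,w)|c_v|\tau^{k_v}:\ c_v<0,\ k_v\ne k_w\}}{c_w\tau^{k_w}},$$
where an empty maximum is 0. Then $w$ must be either *easy*, meaning $\rho_w\ge1/\varepsilon$ throughout $I$, or *hard*, meaning $\rho_w\le\varepsilon$ throughout $I$.

**Input:** $(G,u,\gamma,\alpha,\beta,s,t)$

**Output:** an optimal solution of (GMBF), or the answer "infeasible"

**Step 1: Initialization**

- If $J=\emptyset$, answer "infeasible". If $F(U)\ge U$ or $L=U$, set $l\leftarrow U$ and go to Step 5.
- Set $I\leftarrow(L,U)$ and LOCATE the points $(u(a)-\beta(a))/\alpha(a)$ with $\alpha(a)\ne0$.
- Let $H$ be the initial system.

**Step 2: Construction of a profile**

- If all demands are constant, set $\tau=1$, $k_v=0$, $c_v=b_v$ and go to Step 3.
- LOCATE the roots of the nonconstant demands and the midpoints between consecutive roots. One root $r\notin I$ is now nearest to every point of $I$. Put $\tau=|z-r|$ and write $b_v=p_v+q_v\tau$ on $I$.
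- Run SEPARATE$(\{|p_v/q_v|:p_vq_v\ne0\})$, described below.
- Set $(k_v,c_v)=(0,p_v)$ if $|q_v|\tau\le\varepsilon|p_v|$ on $I$, and $(k_v,c_v)=(1,q_v)$ otherwise.
- Each nonzero $\rho_w$ has the form $\tau/\xi_w$ or $\xi_w/\tau$ with a constant $\xi_w>0$. Compute these constants by Proposition 3(a) and run SEPARATE$(\{\xi_w\})$.

**Step 3: Computation of prices**

- For $k=0,1$ define
$$d^k_v=\begin{cases}(1-3\nu\varepsilon)c_v&(k_v=k,\ c_v<0),\\(1+\varepsilon)c_v&(k_v=k,\ v\text{ hard}),\\0&(\text{otherwise}).\end{cases}$$
- Use Proposition 3(b) to find an infeasible $d^k$, with its $D$, $x$ and $\pi$. Scale $\pi$ so that $\max_{w\in D}\pi_wc_w=1$.
- Put $S=\{v:k_v=k,\ c_v<0\}$ and $\sigma=\sum_{v\in S}\pi_v|c_v|$. If $\sigma\le1/2$, go to Step 5.

**Step 4: Contraction**

- Put $\Delta=10\nu^2\varepsilon$ and $R=\{e=(i,j):\pi_ix(e)>\Delta\}$.
- Set $H\leftarrow H/R$ and return to Step 2.

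**Step 5: Recovery of the flow**

- If $F(l)\ge l$, output $f_l$ scaled to value $l$. Otherwise answer "infeasible".

**Procedure SEPARATE$(\Xi)$**

- LOCATE the points with $|z-r|=\varepsilon\xi$ or $|z-r|=\xi/\varepsilon$ for some $\xi\in\Xi$.
- If no $\xi\in\Xi$ satisfies $\varepsilon\xi<\tau<\xi/\varepsilon$ on $I$, return.
- Otherwise take such a $\xi$ and halve the range $0\le\tau\le\xi/\varepsilon$ a total of $3\log_2(1/\varepsilon)$ times. Each time, LOCATE the value of $z$ at the midpoint, on the side of $r$ containing $I$, and keep the half that contains $I$.
- Let $z_0$ be the midpoint of $I$. Set $k_v=0$ and $c_v=b_v(z_0)$ for all $v$, and go directly to Step 3.

A *round* is one pass through Steps 2–4. In Propositions 5–7 we assume that $H$ is valid at the start of the round.

**Proposition 5**
Step 2 produces a profile with $O(\log m)$ calls.

*Proof.* Every set given to LOCATE has $O(m)$ points, and $\log(1/\varepsilon)=O(\log m)$. This gives the number of calls. Since $r$ is a nearest root, $|q_v|\tau\le|b_v(z)|$ on $I$ for every $v$.

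Suppose that SEPARATE goes directly to Step 3. Then $I$ has length at most $\varepsilon^2\xi<\varepsilon\tau(z_0)$, so
$$|b_v(z)-b_v(z_0)|\le\varepsilon|q_v|\tau(z_0)\le\varepsilon|b_v(z_0)|\qquad(z\in I).$$
This is (2.1). All types are 0, so every $\rho_w$ vanishes.

If SEPARATE returns, each $\xi\in\Xi$ satisfies either $\tau\le\varepsilon\xi$ throughout $I$ or $\tau\ge\xi/\varepsilon$ throughout $I$. After its first run, each $v$ therefore has $|q_v|\tau\le\varepsilon|p_v|$ on $I$ or $|p_v|\le\varepsilon|q_v|\tau$ on $I$, which gives (2.1). After its second run, each node with $c_w>0$ is easy or hard. □

**Proposition 6**
At least one of $d^0$ and $d^1$ is infeasible.

*Proof.* Suppose that $x^k\ge0$ and $\nabla x^k\ge d^k$ for $k=0,1$, and fix $z\in I$. By (2.1), the flow $x^0+\tau x^1$ meets the demands of the hard nodes and of the nodes with $c_v=0$.

For each easy $w$, take a node $v$ attaining the maximum in $\rho_w$. Add a flow along a highest gain path from $v$ that delivers $(1+\varepsilon)c_w\tau^{k_w}\ge b_w(z)$ to $w$. The amount drawn from $v$ is
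$$(1+\varepsilon)|c_v|\tau^{k_v}/\rho_w\le2\varepsilon|c_v|\tau^{k_v}.$$
There are at most $\nu$ easy nodes. So the final net inflow at a node with $c_v<0$ is at least $-(1-\nu\varepsilon)|c_v|\tau^{k_v}\ge b_v(z)$.

Thus $b(z)$ is feasible, and $I\subseteq Z$. As $Z$ is closed, $h\in Z$, contrary to (1.4). □

For the index $k$ chosen in Step 3, write $\hat b(z)=b(z)/\tau^k$. This vector is feasible exactly when $b(z)$ is.

**Proposition 7**

(a) If $\sigma\le1/2$, then $I\cap Z=\emptyset$.

(b) Step 4 produces a valid system.

(c) In Step 4, a node $v$ with $-\pi_v\hat b_v(z)\ge1/(4\nu^2)$ for some $z\in I$ is the tail of an arc of $R$.

(d) In Step 4, some node $v$ has $-\pi_v\hat b_v(z)\ge1/(4\nu)$ for all $z\in I$.

*Proof.* Fix $z\in I$. We first show that supplies of the other type are negligible. Let $c_v<0$ and $k_v\ne k$. By (1.5), $\pi_v=\Gamma(v,w)\pi_w$ for some hard node $w$ of type $k$. Hence
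$$\pi_v|\hat b_v|\le(1+\varepsilon)\pi_wc_w\rho_w\le2\varepsilon.\tag{2.2}$$

(a) The normalization of $\pi$, (2.1) and (2.2) give
$$\pi\cdot\hat b\ge(1-\varepsilon)-(1+\varepsilon)/2-2\nu\varepsilon>0.$$
So $b(z)$ is infeasible.

(b) From $\pi\cdot\nabla x=0$ and (1.6) we get $(1-3\nu\varepsilon)\sigma\le(1+\varepsilon)\nu$, and so $\sigma\le2\nu$. Consider the sum in (1.8) for $d=\hat b$. By (1.6), (2.1) and (2.2):

- a node $v\in S$ contributes at most $(3\nu+1)\varepsilon\pi_v|c_v|$;
- a node $w\in D$ contributes at most $2\varepsilon\pi_wc_w\le2\varepsilon$;
- any other node of positive price has $\nabla x(v)=0$, and contributes at most $2\varepsilon$ if $c_v<0$ and nothing otherwise.

The total is at most $(3\nu+1)\varepsilon\cdot2\nu+2\nu\varepsilon\le\Delta$. Thus Proposition 4 applies for every $z\in I$, with the same $x$, $\pi$ and $R$.

(c) By (2.2), such a node belongs to $S$. Then (1.6) and (2.1) give
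$$\pi_v\sum_{e\in\delta^+v}x(e)\ge-\pi_v\nabla x(v)\ge\frac{1-3\nu\varepsilon}{1+\varepsilon}\cdot\frac1{4\nu^2}\ge\frac1{8\nu^2}.$$
At most $2\nu$ arcs leave $v$, so one of them has
$$\pi_vx(e)\ge\frac1{16\nu^3}>\frac{10}{243\nu^3}\ge\Delta.$$

(d) Since $\sigma>1/2$, some $v\in S$ has $\pi_v|c_v|\ge1/(2\nu)$. Apply (2.1). □

By Propositions 2 and 7(b), the system is valid in every round. The factor $\nu$ between (c) and (d) lets a round absorb many leaves together, which is the source of the bound in terms of $n$. Radzik [10] used contraction to a similar end for (GMF) itself.

**Proposition 8**
The number of rounds is $O(\min\{m,\ n(1+\log B/\log m)\})$.

*Proof.* By Proposition 7(c) and (d), Step 4 always reduces the number of nodes. So there are at most $\nu$ rounds.

For the second bound, fix a point $\bar z$ of the final interval $I$. It lies in the interval of every round. Define the *size* of an arc $e=(a,v)$ of the initial system by
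$$\omega(e)=g^{\rm in}(e)\,u_{\bar z}(a),$$
where $g^{\rm in}(e)\in\{1,\gamma(a)\}$ is its initial gain.

We first bound the range of the sizes. A positive capacity $u_{\bar z}(a)$ is either an integer in $[1,B]$ or equal to $|\alpha(a)|\,|\bar z-r_a|$, where $\alpha(a)\ne0$ and $r_a=-\beta(a)/\alpha(a)$. The numbers $r_a$ have denominators at most $B$, so distinct ones differ by at least $B^{-2}$. Hence at most one of their values lies at distance less than $1/(2B^2)$ from $\bar z$. Let $\eta$ be that distance, or 0 if there is no such value. Every positive size then lies in
$$[\,1/(2B^4),\ B^2\,]\ \cup\ [\,\eta/B^2,\ \eta B^2\,].$$

The positive sizes can therefore be divided into $Q=O(1+\log B/\log\nu)$ classes, within each of which they differ by a factor of at most $\nu$. A *group* is the set of initial arcs with a given head and a given class. There are at most $nQ$ groups. Call a group *alive* while the tail of one of its arcs is still a leaf.

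Consider an execution of Step 4 and the node supplied by Proposition 7(d). If it is a hub, Proposition 7(c) merges it with another hub. This happens fewer than $n$ times.

Otherwise it is a leaf $a$, and some arc $e\in R$ leaves it. Let $v\in V$ be the initial head of $e$, and let $Y$ be the current hub containing $v$. Earlier contractions have multiplied the gains of all arcs from surviving leaves to $v$ by one common factor $\mu$. Evaluate $\tau$ and $\hat b$ at $\bar z$. Since $e$ is tight,
$$\omega(e)\,\mu\pi_Y/\tau^k=-\pi_a\hat b_a\ge1/(4\nu).$$
In particular $\omega(e)>0$, so $e$ belongs to a group, and that group is alive.

Let $e'=(a',v)$ be any arc of this group whose tail is still a leaf. The price inequality on $e'$ gives
$$-\pi_{a'}\hat b_{a'}\ge\omega(e')\,\mu\pi_Y/\tau^k\ge1/(4\nu^2).$$
By Proposition 7(c), $a'$ is merged into a hub in this step. So the group ceases to be alive, and it stays so. This case occurs at most $nQ$ times. □

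**Theorem 9**
Let $K=\min\{n\log(mB),\ m\log m\}$. The algorithm finds an optimal solution of (GMBF), or correctly reports infeasibility, with $O(K)$ calls and $O(Km)$ further arithmetic operations. Its running time is
$$O\big(\min\{n\log(mB),\ m\log m\}\cdot M(n,m)\big).$$
With the algorithm of [7] for the calls, it is strongly polynomial and uses $O(m^3(m+n\log n)\log^2m)$ operations.

*Proof.* The exits in Step 1 are correct by Proposition 1. Otherwise (1.4) holds throughout, and the algorithm reaches Step 5 with $I\cap Z=\emptyset$ by Propositions 8 and 7(a). Hence $Z=\emptyset$ or $\max Z=l$, and Step 5 is correct by Proposition 1.

Step 1 and each round take $O(\log m)$ calls and $O(m\log m)$ further operations. Proposition 8 now gives the stated counts.

It remains to bound the lengths of the numbers. Each current node is a set of initial nodes spanned by a tree of contracted arcs. The accumulated scaling factors make the gains of these arcs equal to 1, and one node of the tree has factor 1. Each factor is thus a product of fewer than $\nu$ initial gains and their inverses. In every round we recompute the gains and demands from the input along these trees, in $O(m)$ operations, so they have polynomial length.

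The same holds for the roots $r$ and the thresholds $\xi$, which are formed from the current demands and path gains. A test point in Step 2 is a root, a midpoint of two roots, or a number $r\pm j\varepsilon^2\xi$ with an integer $0\le j\le\varepsilon^{-3}$. Consequently the endpoints of $I$ and the constants $c_v$ have polynomial length. The vectors $x$ and $\pi$ affect later rounds only through the choice of $R$. So all calls have data of polynomial length.

Finally, Olver and Végh [7, Section 1 and Theorem 2.1] compute primal and dual optima of capacitated (GMF) by a strongly polynomial algorithm with $O(m^2(m+n\log n)\log m)$ operations. Multiplying by $K\le m\log m$ gives the last assertion. □
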